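# Arithmetic singularities of Bernoulli percolation Markov decision processes in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit value $v(p)$ of oriented percolation Markov decision processes with i.i.d. Bernoulli($p$) payoffs on the edges. In dimension two, if the action set is not contained in a line, we prove that $v$ has a corner at every $p$ for which $v(p)$ is a rational number in $(0,1)$. Thus $v$ is nowhere analytic on the range where $0<v<1$. In dimension one we answer a question of González García and Vigeral for every action set. With two actions, $v$ is piecewise rational and some finite automaton plays optimally. With three or more actions and $0<p<1$, four properties are equivalent: $v(p)$ is rational, $v$ has a corner at $p$, some finite automaton plays optimally, and the $n$-stage value has a non-Gaussian limit law.

## 1 Introduction

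*Percolation Markov decision processes* (PMDPs) were introduced by González García and Vigeral [9] as the one-player case of the percolation games of Garnier and Ziliotto [6]. A decision maker sees a field of i.i.d. payoffs on $\mathbb Z^d$ and moves a token, using a finite set $I$ of steps, so as to maximize the average payoff per move. When the process is *oriented*, the $n$-stage value converges to a constant [6], and a $0$-optimal strategy attains this constant [9]. In the language of last-passage percolation, it is the point-to-level time constant [8]. For Bernoulli($p$) payoffs we denote it by $v(p)$.

Four one-dimensional examples are solved in [9]. In each of them $v$ is piecewise rational and a finite automaton plays optimally, and [9, Section 7, Point 4] asks whether this always holds in dimension one. We show that, for payoffs on the edges, it holds exactly when there are at most two actions.

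With three or more actions, the behavior depends on the arithmetic of the value itself. The function $v$ has a corner at $p\in(0,1)$ if and only if $v(p)$ is rational (Theorem 2.2). These parameters form a dense set of algebraic numbers. They are also exactly the parameters at which a finite automaton can be $0$-optimal (Theorem 2.4), and exactly those at which the central limit theorem fails (Theorem 2.5).

Our main result, Theorem 2.6, shows that the corners persist in the plane. For every oriented $I\subset\mathbb Z^2$ not contained in a line, $v$ has a corner wherever it takes a rational value in $(0,1)$. This covers the oriented triangular lattice $\{e_1,e_2,e_1+e_2\}$, and the set $\{e_1,e_2,2e_1\}$ simulated in [9, Example 4].

The closest earlier results concern a different variable. Hammersley and Welsh [10] related the length of optimal paths to the effect of adding a constant to all weights. Steele and Zhang [16] showed that the first-passage time constant can fail to be differentiable in this shift, and Krishnan, Rassoul-Agha and Seppäläinen [12] found a dense set of singular shifts. Foss, Konstantopoulos and Pyatkin [5] determined all the singular positions of one atom of a two-point law on the complete directed graph over $\mathbb Z$. These singularities come from ties between paths of different lengths, and we borrow that mechanism.

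Dependence on the *probabilities* of the weights has looked much more regular. For one-dimensional growth rates it is analytic under broad assumptions [1, 7, 17]. In the plane, analyticity away from critical points is the usual expectation. Yukich and Zhang [18] discuss it and exhibit, for a suitable direction, one value of $p$ at which a third derivative fails to exist. We know of no earlier i.i.d. Bernoulli time constant shown to have a dense set of corners in $p$.

The difficulty in the plane is that no differentiability in $p$ is available, so an unknown singularity could cancel the one produced by ties. We exclude this by proving that flipping an edge typically changes the optimal path only locally (Proposition 5.3). The proof combines a coarse-graining estimate, in the spirit of Lacoin's for directed polymers [13], with local modifications of the kind used in [2, 11]. A related attraction between nearby geodesics is proved for continuous weights in [4].

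**Outline of the paper.** Section 2 defines the model and states the results. Section 3 contains tools common to both dimensions. Sections 4 and 5 treat dimensions one and two, and can be read independently. Section 6 lists what remains open.

**Notation.** We write $q=1-p$, $\{x\}=x-\lfloor x\rfloor$, and $|\rho|$ for the number of steps, or *length*, of a path $\rho$. Constants $c,C>0$ may change from line to line. They never depend on the horizon $n$.

## 2 Model and main results

### 2.1 The model

An oriented PMDP is given by a finite nonempty set of actions $I\subset\mathbb Z^d$ with $0\notin\operatorname{conv}(I)$. An *edge* is a pair $e=(z,a)\in\mathbb Z^d\times I$, with tail $z$ and head $z+a$. The payoffs $\omega_e$ are i.i.d. Bernoulli($p$). An edge is *open* if $\omega_e=1$ and *closed* otherwise.

The $n$-stage value $v_n$ is the largest average payoff of a path of length $n$ from the origin. A strategy selects, measurably in $\omega$, an infinite path from the origin, called the *play*. It is *stationary* if each action depends only on $\omega$ and the current position.

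We use the following known facts.

**Theorem 2.1** ([6, Theorem 2.1]; [9, Theorems 2.6 and 2.11, Proposition 4.4]). *Consider an oriented PMDP.*

1. *$v_n$ converges almost surely to a constant $v(p)$. For each $\theta>0$ there is $c>0$ such that $\mathbb P(|v_n-v(p)|\ge\theta)\le e^{-cn}$ for large $n$.*
2. *There is a $0$-optimal strategy, that is, one whose average payoff converges almost surely to $v(p)$.*
3. *$v$ is continuous on $[0,1]$ and Lipschitz on $[p_0,1]$ for each $p_0>0$.*

Let $p<p'$. Opening each closed edge with probability $(p'-p)/q$, while keeping the same path, gives
$$v(p')\ge v(p)+\frac{p'-p}{q}\,\bigl(1-v(p)\bigr).\tag{2.1}$$
So $v$ is an increasing homeomorphism from $[0,p^*]$ onto $[0,1]$, where $p^*=\min\{p:v(p)=1\}>0$. In particular, the parameters with rational value are dense in $(0,p^*)$. In dimension one $p^*=1$, because long stretches of closed edges occur with positive frequency.

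### 2.2 Main results

We say that $v$ has a *corner* at $p$ if
$$\liminf_{\varepsilon\downarrow0}\frac{v(p+\varepsilon)-v(p)}{\varepsilon}>\limsup_{\varepsilon\downarrow0}\frac{v(p)-v(p-\varepsilon)}{\varepsilon}.$$

In dimension one we may assume that $I$ consists of positive integers with $\gcd I=1$. A single action gives $v(p)=p$, so we also assume $|I|\ge2$. These conventions are in force in Theorems 2.2, 2.4 and 2.5. Put $b=\max I$ and
$$Q_I=\begin{cases}\bigl\{\tfrac{j}{b-a}: j=1,\dots,b-a-1\bigr\}&\text{if } I=\{a,b\},\\[2pt] \mathbb Q\cap(0,1)&\text{if }|I|\ge3.\end{cases}$$

**Theorem 2.2.** *Let $d=1$ and $0<p<1$. Then $v$ has a corner at $p$ if $v(p)\in Q_I$, and is differentiable at $p$ otherwise. If $v(p)$ is rational, then $p$ is algebraic. If $I=\{a,b\}$, then $v$ is a rational function on each of the $b-a$ intervals into which its corners divide $(0,1)$.*

View the environment as a tape with the letter $(\omega_{(z,a)})_{a\in I}$ at site $z$.

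**Definition 2.3.** A *finite automaton* has finitely many states and one reading head, initially on the token. Each computation step is determined by the state, the letter under the head, and whether the token is under the head. The automaton updates its state and then either moves the head one site left or right or, if the head is on the token, plays an action. The action moves both the token and the head.

Such an automaton may depend on $p$, look arbitrarily far in both directions, and keep its memory between moves. To be $0$-optimal it must, in particular, play infinitely many actions almost surely.

**Theorem 2.4.** *Let $d=1$ and $0<p<1$. If $|I|=2$ or $v(p)$ is rational, some finite automaton implements a stationary $0$-optimal strategy. If $|I|\ge3$ and $v(p)$ is irrational, no finite automaton is $0$-optimal.*

For instance, with $I=\{1,2,3\}$ no finite automaton is $0$-optimal at any transcendental $p$.

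**Theorem 2.5.** *Let $d=1$ and $0<p<1$. There are $\varsigma>0$ and $0<t_1\le t_2$ such that, for a standard Brownian motion $Z$,*
$$\sqrt n\,\bigl(v_n-v(p)\bigr)\ \Longrightarrow\ \varsigma\max_{t_1\le t\le t_2}Z_t,$$
*and the means converge too. Moreover $t_1<t_2$, so that the limit is not Gaussian, if and only if $v(p)\in Q_I$.*

At such a corner $\mathbb Ev_n-v(p)\sim cn^{-1/2}$. Hence the exponent in the bound $|\mathbb Ev_n-v(p)|=O(\sqrt{\ln n/n})$ of [6] cannot be improved, even for one player.

**Theorem 2.6.** *Let $I\subset\mathbb Z^2$ be oriented and not contained in an affine line. Then $v$ has a corner at every $p$ such that $v(p)\in\mathbb Q\cap(0,1)$. In particular, its corners are dense in $(0,p^*)$.*

The excluded action sets are either one-dimensional or have the property that all paths with the same endpoints have the same length.

## 3 Shifted payoffs

For $\lambda\in[0,1]$, the *$\lambda$-score* of a path is
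$$H_\lambda(\rho)=\sum_{e\in\rho}(\omega_e-\lambda).$$
Let $M_\lambda(x,y)$ be the largest score of a path from $x$ to $y$, or $-\infty$ if there is no such path. A path is *$\lambda$-optimal* if it attains this maximum between its endpoints.

Orientation provides an integer linear form $t$, the *level*, and an integer $b$ with $1\le t(a)\le b$ for all $a\in I$. In dimension one we take $t(z)=z$. The level of an edge is that of its tail. Let $\Pi_n$ be the set of paths from the origin, stopped at their first vertex of level at least $n$.

**Lemma 3.1.** *We have $\max_{\Pi_n}H_{v(p)}=o(n)$, almost surely and in $L^1$.*

*Proof.* A path in $\Pi_n$ has length $k\in[n/b,n]$, and its score is at most $k(v_k-v(p))$. A $0$-optimal play gives the lower bound. Bounded convergence gives the statement in $L^1$. ∎

In dimension one, with $\gcd I=1$, there is $N_0$ such that every integer at least $N_0$ is a sum of actions. Whenever both terms are finite,
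$$|M_\lambda(x,y)-M_\lambda(x',y')|\le C\,(1+|x-x'|+|y-y'|).\tag{3.1}$$
To see this, keep the part of an optimal path from $x$ to $y$ that lies in $[x'+N_0,y'-N_0]$ and connect it to $x'$ and $y'$. If that part is empty, both intervals are short enough for the bound to be trivial.

The next lemma certifies optimality in the environments that we construct.

**Lemma 3.2.** *Let $\Sigma$ be a set of edges containing all the open ones. Let $F$ be a function on its vertices such that*

- *(a) $F(u')-F(u)\ge\omega_e-\lambda$ for each edge $e\in\Sigma$ from $u$ to $u'$;*
- *(b) $F(u')-F(u)\ge-\lambda$ whenever some path, not necessarily in $\Sigma$, leads from $u$ to $u'$.*

*Then every path between two vertices of $\Sigma$ has score at most the increment of $F$ between them.*

*Proof.* Cut the path at its visits to vertices of $\Sigma$. Each piece is either an edge of $\Sigma$, to which (a) applies, or an *excursion* made of edges outside $\Sigma$. An excursion has score at most $-\lambda$, so (b) applies. ∎

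## 4 The case of dimension 1

### 4.1 Regeneration

We first cut the environment into independent pieces. This is a form of the memory loss property for max-plus matrices [14], and it is uniform in $\lambda$.

Fix a large integer $G\ge N_0$. There is a *gate* centered at $g$ if, among the edges with tail in $[g-Gb,g+Gb)$, the open ones are exactly the $(z,b)$ with $z\in g+b\mathbb Z$. We call these edges the *road*.

**Lemma 4.1.** *If $G$ is large enough, the following holds for all $\lambda\in(0,1)$. If there is a gate centered at $g$, then every $\lambda$-optimal path from $x\le g-Gb$ to $y\ge g+Gb$ visits $g$.*

*Proof.* Suppose the path misses the road in $[g-Gb,g]$. Its piece in that interval then has score at most $-\lambda(G-2)$. Between the same endpoints one can join the road, follow it and leave it, with score at least $(1-\lambda)G-C$. This is better when $G>C+2$.

So the path meets the road in $[g-Gb,g]$, and likewise in $[g,g+Gb]$. If it avoids $g$, it joins two road vertices by closed edges only, and following the road would be better. ∎

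Partition $\mathbb Z$ into cells $[g-Gb,g+Gb)$ with $g\in2Gb\,\mathbb Z$. The cells are gates independently, with a probability $\gamma(p)>0$ that is polynomial in $p$. Let $g_1<g_2<\cdots$ be the nonnegative centers of these gates. The *segments* $[g_j,g_{j+1})$ carry i.i.d. environments, and their sizes have exponential tails.

Put $m_j(\lambda)=M_\lambda(g_j,g_{j+1})$. Let $\ell_j^-$ and $\ell_j^+$ be the smallest and largest lengths of a path attaining $m_j(\lambda)$, and define
$$\Phi(p,\lambda)=\mathbb E\,m_1(\lambda),\qquad L^\pm(p,\lambda)=\mathbb E\,\ell_1^\pm .$$
By Lemma 4.1, (3.1) and the law of large numbers,
$$\frac{M_\lambda(0,n)}n\longrightarrow\Lambda(p,\lambda):=\frac{\gamma(p)\,\Phi(p,\lambda)}{2Gb}\quad\text{almost surely.}$$
This limit is strictly decreasing in $\lambda$. By Lemma 3.1 and (3.1), its zero is $\lambda=v(p)$.

**Lemma 4.2.** *The function $v$ has positive one-sided derivatives at every $p\in(0,1)$, and*
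$$\frac{v'_+(p)}{v'_-(p)}=\frac{L^+(p,v(p))}{L^-(p,v(p))}.$$
*For rational $\lambda\in(0,1)$, $\Lambda(\cdot,\lambda)$ is a rational function with rational coefficients.*

*Proof.* Expand $\Phi$ according to the sequence of non-gate cells between two consecutive gates. The sequences of $k$ cells have total probability $\gamma(1-\gamma)^k$. For each of them, the optimal score and the logarithmic derivative in $p$ of its probability are $O(k+1)$, locally uniformly. Hence $\partial_p\Phi$ exists and is jointly continuous.

By dominated convergence, $\Phi(p,\cdot)$ has right derivative $-L^-$ and left derivative $-L^+$. Since $v$ is continuous and increasing, expanding $\Phi(p+\varepsilon,v(p+\varepsilon))=0$ gives $v'_\pm=\partial_p\Phi/L^\mp$. These derivatives are positive by (2.1).

Now let $\lambda$ be rational. For $z\ge N_0+b$, the vectors
$$\bigl(M_\lambda(0,z)-M_\lambda(0,z-j)\bigr)_{1\le j\le b}$$
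form a Markov chain, whose next state is determined by the payoffs of the edges with head $z+1$. Its state space is finite by (3.1). Its initial law and transition probabilities are integer polynomials in $p$, and their supports do not depend on $p\in(0,1)$. Its absorption probabilities and stationary laws are therefore rational functions of $p$ over $\mathbb Q$. So is $\Lambda$, which is the expected long-run average of the first coordinate. ∎

### 4.2 Ties between paths of different lengths

Divide $\mathbb Z$ into the *gaps* $((j-1)b,jb]$. A step is *short* if it stays in one gap. Every other step moves to the next gap.

A *bypass* is a path $A$ of length at least two from $0$ to some $y\in b\mathbb Z$, with no other vertex in $b\mathbb Z$ and no two consecutive actions smaller than $b$. It has at most two vertices in each gap, and it has $k=|A|-y/b$ short steps. We describe bypasses by their words of actions.

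- If $I=\{a,b\}$, the word $a(ba)^{b-1}$ is a bypass with $k=b-a$.
- If $|I|\ge3$, take distinct $a_1,a_2\in I\setminus\{b\}$ and any $s\ge1$, and start from the word $(a_1a_2)^{sb}$. Its visits to $b\mathbb Z$ are never consecutive. At each interior visit, exchange the two adjacent letters. This moves that vertex by $\pm(a_1-a_2)$, out of $b\mathbb Z$, and moves no other vertex. Then insert $b$ between any two consecutive letters. The result is a bypass with $k=s(2b-a_1-a_2)$.

Given a bypass $A$ and $\lambda\in(0,1)$, define an environment $\omega^{A,\lambda}$ as follows. The whole road $\{(z,b):z\in b\mathbb Z\}$ is open. The $i$-th short step of $A$ has payoff $\lfloor i\lambda\rfloor-\lfloor(i-1)\lambda\rfloor$, and the other steps of $A$ are open. All remaining edges are closed. The short steps thus carry a Sturmian word of slope $\lambda$. Such words appear in a different max-plus optimization problem in [3].

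**Lemma 4.3.** *In $\omega^{A,\lambda}$ the road is $\lambda$-optimal between any two of its vertices. The score of $A$ is smaller than that of the road from $0$ to $y$ by exactly $\{k\lambda\}$.*

*Proof.* If $A$ reaches a vertex of the $j$-th gap after $i$ short steps, its score up to that vertex is
$$j(1-\lambda)-\{i\lambda\}.\tag{4.1}$$
This proves the second claim.

For the first, let $\Sigma$ be the union of the road and $A$. Put $F(jb)=j(1-\lambda)$, and define $F$ by (4.1) at the interior vertices of $A$. Condition (a) of Lemma 3.2 holds. To check (b), take $u<u'$ with $u$ in gap $j$. If $u'$ lies in a later gap, then
$$F(u')>(j+1)(1-\lambda)-1=j(1-\lambda)-\lambda\ge F(u)-\lambda.$$
If $u'$ lies in gap $j$, then either $u'=jb$ and $F(u')\ge F(u)$, or a short step joins $u$ to $u'$ and (a) applies. ∎

**Proposition 4.4.** *For $p,\lambda\in(0,1)$, the following are equivalent:*

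1. *$\lambda\in Q_I$;*
2. *$L^+(p,\lambda)>L^-(p,\lambda)$;*
3. *in some environment, two $\lambda$-optimal paths with the same endpoints have different lengths.*

*Proof.* Assume 1, and choose a bypass with $k\lambda\in\mathbb Z$. In $\omega^{A,\lambda}$ all cells far from $A$ are gates. Between two such gates on either side of $A$, Lemma 4.3 gives two optimal paths whose lengths differ by $k$. By Lemma 4.1, some segment between these gates has $\ell^+>\ell^-$. That segment has positive probability, which proves 2. Clearly 2 implies 3.

Assume 3. Cutting both paths at their common vertices, we find two paths of equal score and different lengths that share only their endpoints. Their difference in length, multiplied by $\lambda$, is an integer. This proves 1 when $|I|\ge3$.

For $I=\{a,b\}$, it suffices to show that the lengths differ by exactly $b-a$. Lift the paths to up-right lattice paths $P,P'$ from the origin of $\mathbb Z^2$, by counting the uses of each action. Both lifts are graphs over the height function $(i,j)\mapsto ia+jb$, and they end at the same height. With $\kappa=(b,-a)$, we may assume that the end of $P'$ is the end of $P$ plus $h\kappa$, for an integer $h\ge1$.

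The difference between $P+\kappa$ and $P'$ is $\kappa$ at the initial height and $(1-h)\kappa$ at the final height. If $h\ge2$, these two lattice paths therefore share a vertex at an intermediate height. It projects to a common interior vertex of the original paths, which is impossible. So $h=1$. ∎

*Proof of Theorem 2.2.* The first assertion follows from Lemma 4.2 and Proposition 4.4. If $\lambda=v(p)$ is rational, then $p$ is the only zero in $(0,1)$ of the rational function $\Lambda(\cdot,\lambda)$, so it is algebraic.

Let $|I|=2$, and let $J$ be a component of $(0,1)\setminus Q_I$. By Proposition 4.4, every finite $M_\lambda(x,y)$ is affine in $\lambda\in J$. Hence $\Lambda(p,\lambda)=f_1(p)-\lambda f_2(p)$ on $J$, with $f_2>0$. Evaluating at two rational points of $J$ shows that $f_1$ and $f_2$ are rational functions. On $v^{-1}(J)$ we have $v=f_1/f_2$. ∎

### 4.3 Finite automata

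The automaton looks ahead to the next gate. For the impossibility result, we show that an automaton cannot notice the repetition of a suitable piece of a bypass.

*Proof of Theorem 2.4.*

**Existence.** If $v(p)$ is rational, let $\lambda=v(p)$. Otherwise $|I|=2$, and we take a rational $\lambda$ in the same component of $(0,1)\setminus Q_I$ as $v(p)$. Optimal scores are affine on that component, so the $\lambda$-optimal paths are exactly the $v(p)$-optimal paths.

With the token at $z$, read to the right until the last $2Gb$ letters read form a gate, with center $g$. Return to the token and play the smallest action that begins a $\lambda$-optimal path from $z$ to $g$.

During the scan it suffices to store the last $2Gb$ letters and, for each first action, the best scores from $z$ to the last $2Gb$ sites. After the first $b$ sites, these scores are needed only up to a common additive constant. The finite ones have a fixed denominator and, by (3.1), bounded differences. So finitely many states suffice.

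By Lemma 4.1, the chosen action begins an optimal path from $z$ to every sufficiently distant site. Hence each initial piece of the play is $v(p)$-optimal. Since $\Lambda(p,v(p))=0$, the strategy is $0$-optimal.

**Impossibility.** Let $|I|\ge3$, let $\lambda=v(p)$ be irrational, and suppose an automaton with $S$ states is $0$-optimal.

*Step 1: repeating a block.* We use Shepherdson's crossing tables [15]. The *type* of a site $x>0$ visited by the token consists of:

- the right table, which maps a state to the state in which the head, started at $x$ on a tape with no token, first reaches $x-1$ (or to a special symbol if it never does);
- the left table, defined in the same way from $x-1$ to $x$;
- the state of the automaton when the token arrives at $x$.

There are at most $S(S+1)^{2S}$ types. Suppose $x<x'$ have the same type. Replace the block of letters on $[x,x')$ by several copies of itself, shifting the later letters to the right.

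The right table at the start of a block is determined by the block and the right table at its end. The symmetric statement holds for left tables. So both tables keep the same values at every junction. The moves of the token in a block, and the state when it leaves, are determined by the block, these tables and the state on arrival. Therefore the new play is the old one with its moves from $x$ to $x'$ repeated in each copy.

*Step 2: the test words.* Let $N>bS(S+1)^{2S}$. Since $\lambda$ is irrational, there are $1\le k_1<\dots<k_N$ with
$$\{k_1\lambda\}>\dots>\{k_N\lambda\}.$$
Take a bypass $A$ from $0$ to $y$ with $k>k_N$ short steps. Let $W$ be the word of $\omega^{A,\lambda}$ on $[-2Gb,y+2Gb)$. It begins and ends with a gate.

The road is the only optimal path between the centers of these gates. Indeed, it is optimal by Lemma 4.3. By irrationality any other optimal path has the same length, and so uses only the action $b$.

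Each gap contains at most one short step. So we can choose $x_i\in b\mathbb Z\cap(0,y)$ with exactly $k_i$ short steps to its left. Let $x_i+h_i$ be the first vertex of $A$ after $x_i$, where $1\le h_i<b$.

If $i<j$ and $h_i=h_j$, repeating the block $[x_i,x_j)$ of $W$ lengthens both the road and the bypass. By (4.1), each extra copy improves the bypass relative to the road by $\{k_i\lambda\}-\{k_j\lambda\}>0$. Let $W_{ij}$ be a word with enough copies for the bypass to beat the road.

*Step 3: counting mistakes.* Let $D$ be $b$ plus the largest size of these finitely many words. Say there is a *mistake at $x$* if the part of the play in $[x-b,x+D]$ is not $\lambda$-optimal.

There are finitely many local configurations, so correcting a mistake gains at least a fixed positive amount. Mistakes far enough apart can be corrected together. Both the score of the play up to a site $z$ and $M_\lambda(0,z)$ are $o(z)$. Hence the number of mistakes in $[b,n]$ is $o(n)$ almost surely, and therefore in expectation.

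Suppose $W$ occurs starting at $x\ge b$ and there is no mistake at $x$. By Lemma 4.1 and Step 2, the play follows the road between the two gate centers. By the pigeonhole principle, two of the translated sites $x_i,x_j$ have the same type and satisfy $h_i=h_j$. Replace $W$ by $W_{ij}$. By Step 1 the play still follows the road, so there is now a mistake at $x$.

For fixed $i,j$, this replacement is injective and multiplies probabilities by a positive constant. Thus
$$\mathbb P(W\text{ occurs at }x)\le C\,\mathbb P(\text{mistake at }x).$$
The left side is a positive constant independent of $x$. This contradicts the $o(n)$ bound. ∎

### 4.4 Fluctuations

When $L^+>L^-$, the decision maker can vary the speed at no cost, and so can choose where to be at stage $n$.

*Proof of Theorem 2.5.* Put $\lambda=v(p)$, $t_1=1/L^+$, $t_2=1/L^-$ and $S_N=\sum_{j\le N}m_j(\lambda)$. The summands are centered. They are positive when two gates are adjacent, so their variance $\varsigma^2$ is positive. With probability tending to one, $g_1$ and the sizes of the first $bn+1$ segments are $O(\ln n)$. We work on this event.

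If a path $\rho$ of length $n$ from the origin crosses exactly $N$ whole segments, then for small $\eta$
$$H_\lambda(\rho)=H_{\lambda+\eta}(\rho)+\eta n\le\sum_{j\le N}m_j(\lambda+\eta)+\eta n+O(\ln n).$$
Fix $\delta>0$. We have $\Phi(p,\lambda+\eta)=-\eta L^\mp+o(\eta)$ as $\eta\to0^\pm$. Take a small fixed $\eta$ of the appropriate sign. By the law of large numbers, with probability tending to one the right side is at most $-cn$ for all $N\le bn$ with $N/n\notin[t_1-\delta,t_2+\delta]$. For the other $N$, take $\eta=0$ to get $H_\lambda(\rho)\le S_N+O(\ln n)$.

Conversely, let $N_1$ and $N_2$ be the first indices at which the partial sums of $\ell_j^+$ and of $\ell_j^-$, respectively, reach $n$. Then $N_i/n\to t_i$. For $N_1\le N\le N_2$, switch from shortest to longest optimal paths one segment at a time. This produces an optimal crossing of $N$ segments with length $n+O(\ln n)$. Adjusting its two ends gives $n(v_n-\lambda)\ge S_N-O(\ln n)$.

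Donsker's theorem now gives the limit law. The Efron–Stein inequality gives $\operatorname{Var}(nv_n)\le Cn$. Together with tightness this implies boundedness of $\sqrt n(v_n-\lambda)$ in $L^2$, so the means converge.

By Proposition 4.4, $t_1<t_2$ exactly when $\lambda\in Q_I$. In that case the limit is the sum of a centered Gaussian variable and an independent half-normal one. It has positive mean and nonzero third cumulant. ∎

## 5 The case of dimension 2

Let $I$ be as in Theorem 2.6, and fix $p$ with $r=v(p)\in\mathbb Q\cap(0,1)$. We write $H=H_r$. After restricting to the lattice generated by $I$ and changing basis, we may assume that $I$ generates $\mathbb Z^2$, that the level is the first coordinate, and that all coordinates of actions are at most $b$ in absolute value. Throughout, $n$ tends to infinity along the factorials, so every fixed integer eventually divides it.

Enumerate the edges as $e^1,e^2,\dots$. The *geodesic* $\pi$ is the maximizer of $H$ on $\Pi_n$, with ties broken by maximizing $\sum_{j:\,e^j\in\pi}2^{-j}$. By Lemma 3.1, $\mathbb EH(\pi)=o(n)$. The *deficit* of $\rho\in\Pi_n$ is $H(\pi)-H(\rho)$. We write $\pi[t,t']$ for the part of $\pi$ whose vertices have levels in $[t,t']$.

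Let $\pi^{e,0}$ and $\pi^{e,1}$ be the geodesics when $\omega_e$ is set to $0$ and to $1$. We use three elementary facts.

- **(G1)** Opening edges of $\pi$ does not change $\pi$. Also, $\pi^{e,0}\ne\pi^{e,1}$ only if $e\in\pi^{e,1}$.
- **(G2)** If $\pi^{e,0}$ and $\pi^{e,1}$ share a vertex of level at most $t(e)$, they agree up to that vertex. If they share a vertex of higher level, they agree from it onward. This holds because the tie-breaking rule is additive.
- **(G3)** If every configuration in an event $\mathcal A$ can be moved into $\mathcal A'$ by changing edges in a fixed set of size $m$, then $\mathbb P(\mathcal A')\ge\min(p,q)^m\,\mathbb P(\mathcal A)$.

### 5.1 Regular vertices

To modify the environment near the geodesic, we need room to reroute paths and closed edges that can be opened.

Given $D$ and $\ell<\ell'$, call a vertex $z\in\pi$ of level $t$ *regular* if $\ell'\le t<n-\ell'$ and:

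- **(R1)** every lattice point within distance $D$ of $z$ lies on a path from $z^-$ to $z^+$, the first and last vertices of $\pi[t-\ell,t+\ell]$;
- **(R2)** each of $\pi[t-\ell',t-\ell]$ and $\pi[t+\ell,t+\ell']$ has more than $2\ell+1$ closed edges.

**Lemma 5.1.** *For all $D,\delta>0$ there are $\ell<\ell'$ such that, for large $n$, the expected number of vertices of $\pi$ that are not regular is at most $\delta n$.*

*Proof.* Let $\mathcal C$ be the cone spanned by $I$, and let $I_1,I_2$ be the sets of actions on its two extreme rays. Call a path *$T$-rich* if it has at least $T$ closed edges, $T$ steps outside $I_1$, and $T$ steps outside $I_2$.

*Step 1: the value $\lambda$ of the PMDP with action set $I_j$ is smaller than $r$.* Clearly $\lambda\le r<1$. Take $a_j\in I_j$, and let $f(k)$ be the expected best $\lambda$-score from $0$ to $ka_j$ using only $I_j$. This is a one-dimensional problem. By (3.1) we have $f(k+k')\le f(k)+f(k')+C$, and with Lemma 3.1 we get $f(k)=o(k)$. Subadditivity then yields $f(k)\ge-C$ for all $k$.

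Choose $a\in I\setminus I_j$ and $m$ with $m(1-\lambda)>C$. From the current position $z$, find the least $k\ge0$ such that the $m$ consecutive $a$-edges starting at $z+ka_j$ are open. This $k$ is geometric and independent of the $I_j$-edges. Move optimally to $z+ka_j$ using $I_j$, follow those $m$ edges, and repeat.

Successive rounds examine disjoint strips parallel to $a_j$, so they are i.i.d. They have finite expected length and positive expected $\lambda$-score. Hence $r>\lambda$.

*Step 2: most long pieces of $\pi$ are rich.* Fix $c_1>0$ such that both values in Step 1 are below $r-c_1$, and let $0<\theta<1-r$. Divide the levels into slabs of a large width $h$.

Call a vertex $x$ *bad* if some path from $x$, of length at least $h/(2b)$ and with all its edges in the slab of $x$, either has average payoff above $r+\theta$, or uses only one $I_j$ and has average payoff above $r-c_1$. By Theorem 2.1 this has probability at most $e^{-c_2h}$, where $c_2>0$ depends on $\theta$.

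Let $x_i$ be the first vertex of $\pi$ in slab $i$. There are at most $(Ch)^{n/h}$ possible sequences $(x_i)$. For a fixed sequence, independence of the slabs bounds the expectation of $\exp(c_2h\,\#\{i:x_i\text{ bad}\})$ by $2^{n/h}$. Summing over sequences and using Jensen's inequality, we get for the actual sequence
$$\mathbb E\,\#\{i:x_i\text{ bad}\}\le\frac nh\cdot\frac{\ln(2Ch)}{c_2h}.$$

If $x_i$ is not bad, the piece of $\pi$ formed by its edges in slab $i$ contains a closed edge and has score at most $\theta h$. If in addition this piece is not $1$-rich, its score is at most $-c_1h/(2b)$. Every piece has score at most $h$, and $\mathbb EH(\pi)=o(n)$. So the expected proportion of pieces that are not $1$-rich is arbitrarily small when we choose $\theta$ small, then $h$ large, then $n$ large.

A window of $(T+2)h$ levels contains $T$ whole pieces. Therefore, for all $T$ and $\delta'>0$, there is $\ell$ such that $\pi[t,t+\ell]$ fails to be $T$-rich for an expected number at most $\delta'n$ of levels $t\in[0,n)$.

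*Step 3: conclusion.* Every lattice point of $\mathcal C$ is a sum of actions plus an element of a fixed finite subset of $\mathbb Z^2$. The elements of that subset are integer combinations of actions with coefficients at least some $-N$. So every lattice point of $N\sum_{a\in I}a+\mathcal C$ is a sum of actions.

The displacement of a $T$-rich path is at distance at least $cT$ from the boundary of $\mathcal C$. Thus (R1) holds whenever $\pi[t-\ell,t]$ and $\pi[t,t+\ell]$ are $T$-rich, for some $T$ depending only on $D$. Choose $\ell$ by Step 2 for this $T$. Then choose $\ell'-\ell$ by Step 2 with $T=2\ell+2$. ∎

### 5.2 Flipping an edge has a local effect

We first show that opening an edge rarely attracts the geodesic from far away. If it often did, a thin tube around the geodesic would contain more open edges than its description allows.

**Lemma 5.2.** *For every $\delta>0$ there is $D$ such that, for large $n$,*
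$$\sum_e\mathbb P\bigl(e\in\pi^{e,1},\ \text{no vertex of }\pi^{e,0}\text{ is within distance }D\text{ of the tail of }e\bigr)\le\delta n .$$

*Proof.* View a path of $\Pi_n$ as the graph of a $b$-Lipschitz function $y$ on $[0,n]$. Let $y_h$ be its linear interpolation at the multiples of $h$, and put $\nabla y(t)=y(t+1)-y(t)$. Sums over $t$ run over the integers in $[0,n)$. Fix a large integer $N$.

*Choice of a scale.* Consider the geodesic. The function $\nabla y_h$ is the average of $\nabla y$ over blocks of size $h$. So the differences $\nabla y_{N^{2j}}-\nabla y_{N^{2j-2}}$ are orthogonal, and their squared norms add up to at most $b^2n$. Hence some deterministic $h=N^{2j}$ with $1\le j\le N^4$ satisfies
$$\mathbb E\sum_t|\nabla y_h-\nabla y_{h/N^2}|^2\le\frac{b^2n}{N^4}.$$
Apply the Cauchy–Schwarz inequality, sum within each block of size $h$, and use $|y-y_{h/N^2}|\le bh/N^2$. This gives $\mathbb E\sum_t|y-y_h|\le2bnh/N^2$. With $W=h/N$, it follows that
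$$\mathbb E\,\#\{t:|y(t)-y_h(t)|>W\}\le\frac{2bn}N.\tag{5.1}$$

*Tubes.* For $\rho\in\Pi_n$, round each $y(ih)$ to the nearest multiple of $W$ and interpolate linearly to get $\hat y$. The tube $T(\rho)$ is the set of edges whose tail $(t,x)$ satisfies $0\le t<n$ and $|x-\hat y(t)|\le2W$.

A tube has at most $5|I|Wn$ edges, and there are at most $(2bN+3)^{n/h}$ tubes. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\sum_{e\in T(\pi)}(\omega_e-p)\le C\sqrt{Wn\cdot\frac nh\ln N}=Cn\sqrt{\frac{\ln N}N}.\tag{5.2}$$

On the other hand, by conditioning on all payoffs except $\omega_e$, the left side of (5.2) equals
$$pq\sum_e\Bigl[\mathbb P\bigl(e\in T(\pi^{e,1})\bigr)-\mathbb P\bigl(e\in T(\pi^{e,0})\bigr)\Bigr].$$
By (G1), this is
$$pq\sum_e\Bigl[\mathbb P\bigl(e\in\pi^{e,1},\,e\notin T(\pi^{e,0})\bigr)-\mathbb P\bigl(e\in\pi^{e,1},\,e\notin T(\pi^{e,1})\bigr)\Bigr].$$
The subtracted probabilities add up to at most $p^{-1}\mathbb E\,\#\{e\in\pi:e\notin T(\pi)\}$, which is at most $2bn/(pN)$ by (5.1). Therefore
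$$\sum_e\mathbb P\bigl(e\in\pi^{e,1},\,e\notin T(\pi^{e,0})\bigr)\le Cn\sqrt{\ln N/N}.$$
Choose $N$ so that this is at most $\delta n$. Every edge of $T(\rho)$ is within distance $Ch$ of a vertex of $\rho$, so $D=CN^{2N^4}$ works. ∎

Two paths that come close need not meet. The next step shows that these two usually do.

**Proposition 5.3.** *For every $\delta>0$ there is $R$ such that, for large $n$,*
$$\sum_e\mathbb P\bigl(\pi^{e,0}\text{ and }\pi^{e,1}\text{ differ at a vertex of level outside }[t(e)-R,t(e)+R]\bigr)\le\delta n.$$

*Proof.* Take $D$ from Lemma 5.2 and then $\ell,\ell'$ from Lemma 5.1, both with error $p\delta/3$. Let $R\gg\ell'$.

Call a vertex $z\in\pi$ of level $t$ *shadowed forward* if some $\pi'\in\Pi_n$ of deficit at most $1$ has a vertex $z'$ within distance $D$ of $z$, and shares no vertex with $\pi$ at levels in $(t,t+R]$. Define *shadowed backward* in the same way with $[t-R,t]$.

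Remove from the event in the statement the event of Lemma 5.2. What remains does not depend on $\omega_e$, so at the cost of a factor $1/p$ we may assume $\omega_e=1$. Then $e\in\pi=\pi^{e,1}$, and $\pi^{e,0}$ has deficit at most $1$. By (G2), the tail of $e$ is shadowed. By Lemma 5.1, it suffices to show that the expected number of regular shadowed vertices is at most $C'(1+n/R)$, with $C'$ independent of $R$.

Let $z$ be regular and shadowed. By (R1) there are paths $\beta^-$ from $z^-$ to $z'$ and $\beta^+$ from $z'$ to $z^+$. Define two paths of $\Pi_n$:

- $\rho^+$ follows $\pi$ to $z^-$, then $\beta^-$, then $\pi'$ from $z'$ onward;
- $\rho^-$ follows $\pi'$ to $z'$, then $\beta^+$, then $\pi$ from $z^+$ onward.

Together they use the edges of $\pi$ and $\pi'$, except that the part of $\pi$ from $z^-$ to $z^+$ is replaced by $\beta^-\beta^+$. Both of these have length at most $2\ell$, and edge scores lie in $\{-r,1-r\}$. Hence
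$$H(\rho^+)+H(\rho^-)\ge2H(\pi)-1-2\ell .$$
So each of $\rho^\pm$ has deficit at most $2\ell+1$.

Call a vertex of $\pi$ of level $u$ a *bottleneck* if every path of deficit at most $2\ell+1$ meets $\pi$ at a level in $[u-\ell',u+\ell']$. Call a bottleneck *terminal* if there is no bottleneck at the levels in $(u+2\ell',u+R-\ell']$. Any $R-\ell'$ consecutive levels contain at most $2\ell'+1$ terminal bottlenecks. Their total number is therefore at most $C\ell'(1+n/R)$, in every environment.

Suppose $z$ is shadowed forward, and open all the edges of $\pi[t-\ell',t-\ell]$. By (G1), the geodesic is unchanged. By (R2), a path that uses none of these edges now has deficit greater than $2\ell+1$. So $z$ becomes a bottleneck.

The path $\rho^+$ contains all these edges, so its deficit is unchanged. It avoids $\pi$ at the levels in $(t+\ell,t+R]$. Hence $z$ is a terminal bottleneck in the new environment.

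Only edges within distance $C\ell'$ of $z$ were changed. Applying (G3) and summing over $z\in\mathbb Z^2$ gives the required bound. For vertices shadowed backward, open $\pi[t+\ell,t+\ell']$, use $\rho^-$, and reverse the direction in the definition of a terminal bottleneck. ∎

### 5.3 Ties have positive density

**Lemma 5.4.** *There are $w\in\mathbb Z^2$ and $c>0$ with the following property. For large $n$, the expected number of vertices $z$ such that $z,z+w\in\pi$, and two $r$-optimal paths from $z$ to $z+w$ have different lengths, is at least $cn$.*

*Proof.*

*Step 1: a tied pair of paths.* Three affinely independent actions satisfy an integer linear relation whose coefficients have nonzero sum. So there are words of actions $U,V$ with the same displacement and $k=|U|-|V|>0$.

Let $s\ge2$ be the denominator of $r$. Take actions $a_1,a_2$ on the two extreme rays of the cone $\mathcal C$ spanned by $I$. For large $N$, consider the paths
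$$A=a_1^N\,U^s\,a_2^N,\qquad B=a_2^N\,V^s\,a_1^N$$
from the origin to their common endpoint $w$. Let $m=sk(1-r)$, which is an integer. Close the edges of $A$ numbered $s,2s,\dots,ms$, and open all other edges of $A$ and $B$. Then $H(A)=H(B)$ and $|A|-|B|=sk$.

Attach any open path before the origin and any open path after $w$. Let $\Sigma$ be the resulting set of edges, with all other edges closed. It is the union of two *tracks*, one through $A$ and one through $B$. Let $F$ be the accumulated score along the tracks, with $F(0)=0$. We check condition (b) of Lemma 3.2.

A piece of a track with $j\ge1$ closed edges has length at least $(j-1)s+1$. Since $s(1-r)\ge1$, its score is at least
$$\bigl((j-1)s+1\bigr)(1-r)-j\ge-r.$$
This proves (b) for two vertices on a common track.

It remains to consider an interior vertex $u$ of $A$ from which an interior vertex $u'$ of $B$ is reachable; the reverse case is symmetric. Use coordinates in the basis $(a_1,a_2)$. All actions have nonnegative coordinates, so $u'\ge u$ coordinatewise. Let $(d_1,d_2)$ be the displacement of $U^s$.

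Since $u'_1\ge u_1>0$, the vertex $u'$ is not on the first leg of $B$, so $u'_2\ge N$. Since $u_1\le u'_1<N+d_1$, the vertex $u$ is not on the last leg of $A$, so $u_2\le d_2$. In particular, $A$ and $B$ share only their endpoints. On both paths $F(x)=(1-r)(x_1+x_2)+O(1)$, uniformly in $N$. Thus $F(u')>F(u)$ for large $N$, and we fix such an $N$.

By Lemma 3.2, both tracks are optimal. Moreover, every optimal path from the initial open part to the final open part visits $0$ and $w$. Indeed, a path avoiding $0$ has an excursion from some $u$ before $0$ to some $u'$ after it. Then $F(u)<F(0)\le F(u')+r$, so the bound of Lemma 3.2 is strict. For a path avoiding $w$, use $F(u')>F(w)\ge F(u)-r$.

*Step 2: inserting the pair in the geodesic.* Apply Lemma 5.1 with $D$ equal to the Euclidean norm of $w$ and $\delta=1/(2b)$. The expected number of regular vertices is then at least $n/(2b)$.

Let $z$ be regular, of level $t$. By (R1) there is a path $\beta$ from $z+w$ to $z^+$. Put $P^-=\pi[t-\ell',t]$ and $P^+=\pi[t(z^+),t+\ell']$. By (R2), their numbers $n^-,n^+$ of closed edges exceed $2\ell$.

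Define $\omega'$ by changing only the edges that lie on some path from the start of $P^-$ to the end of $P^+$. Open $P^-$, $\beta$ and $P^+$, give $z+A$ and $z+B$ the payoffs of Step 1, and close all the others.

In $\omega'$, the path $\pi$ rerouted through $z+B$ and $\beta$ has score at least
$$H(\pi)+n^-+n^+-\ell,$$
where $H(\pi)$ is computed in $\omega$. Any path has at most $\ell$ edges with levels in $[t,t(z^+))$. So a path of $\Pi_n$ that avoids $P^-$ has new score at most $H(\pi)+n^++\ell$, which is smaller. The same argument applies to $P^+$.

Hence the geodesic of $\omega'$ meets both $P^-$ and $P^+$. Between these visits, all paths see only the environment of Step 1. So this geodesic visits $z$ and $z+w$, and both $z+A$ and $z+B$ are optimal. Only edges within distance $C\ell'$ of $z$ were changed. Apply (G3) and sum over $z$. ∎

### 5.4 Proof of the planar theorem

We pin the geodesic once every $K$ levels and perturb $p$. Locality shows that raising and lowering $p$ change the score at nearly the same rate. Ties let us spread a gain over fewer steps and a loss over more steps.

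*Proof of Theorem 2.6.* Fix a large $K$. Slab $i$ consists of the edges with level in $[iK,(i+1)K)$. Let $x_i$ be the first vertex of $\pi$ with level at least $iK$.

Let $X_i(\omega',\lambda)$ be the best $\lambda$-score in $\omega'$ among paths from $x_i$ to $x_{i+1}$ whose edges lie in slab $i$. The endpoints are always those determined by $\omega$. Concatenating such paths gives an element of $\Pi_n$, and $\sum_iX_i(\omega,r)=H(\pi)$.

Let $k_i^-$ and $k_i^+$ be the smallest and largest lengths of a path attaining $X_i(\omega,r)$. For $e$ in slab $i$, let $\Delta_e\in[0,1]$ be the value of $X_i(\cdot,r)$ with $e$ open minus its value with $e$ closed, the other payoffs being those of $\omega$. Along a subsequence of $n$, the following limits exist:
$$L^\pm=\lim\frac1n\mathbb E\sum_ik_i^\pm,\qquad \alpha^+=\lim\frac1{qn}\mathbb E\sum_e(1-\omega_e)\Delta_e,\qquad \alpha^-=\lim\frac1{pn}\mathbb E\sum_e\omega_e\Delta_e .$$

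We have $1/b\le L^-\le L^+\le1$. Every closed edge of $\pi$ has $\Delta_e=1$, and there are $(1-r)|\pi|-H(\pi)$ such edges. Hence $\alpha^+\ge(1-r)/b$.

*Step 1: the lengths differ.* Among the vertices $z$ of Lemma 5.4, at most $t(w)n/K$ have $z$ and $z+w$ on different sides of a slab boundary. From the others we can keep a fraction at least $1/t(w)$ whose level intervals $[t(z),t(z+w))$ are disjoint. At each of these we may choose between two lengths, independently of the other choices. So for all large $K$,
$$L^+-L^-\ge c_0:=\frac c{2t(w)}>0.\tag{5.3}$$

*Step 2: the rates nearly agree.* The quantity $\Delta_e$ depends on $\omega_e$ only through the pair $(x_i,x_{i+1})$. Conditioning on $\omega_e$ therefore gives
$$\alpha^--\alpha^+\le\limsup\frac1n\sum_e\mathbb P\bigl(\pi^{e,0}\text{ and }\pi^{e,1}\text{ give different pairs for the slab of }e\bigr).$$

Fix $\delta>0$ and take $R$ from Proposition 5.3. The edges whose level is more than $R+b$ away from $K\mathbb Z$ contribute at most $\delta$. For the other edges, (G1) bounds the probability by $\mathbb P(e\in\pi^{e,1})\le\mathbb P(e\in\pi)/p$. They contribute at most $(2R+2b+1)/(pK)$. Thus, for $K$ large enough,
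$$\alpha^-\le\alpha^++2\delta.\tag{5.4}$$

*Step 3: perturbing $p$.* Open each closed edge independently with probability $\varepsilon/q$. This gives an environment $\omega'$ with parameter $p+\varepsilon$. Put $\eta=v(p+\varepsilon)-r$, so that $0\le\eta\le C\varepsilon$ by Theorem 2.1.

Given its endpoints, $X_i$ depends on at most $C_K$ edges. Distinguishing whether none, one or several of them change, we get
$$\mathbb E\bigl[X_i(\omega',r+\eta)\mid\omega\bigr]\ge X_i(\omega,r)-\eta k_i^-+\frac\varepsilon q\sum_{e\text{ in slab }i}(1-\omega_e)\Delta_e-C_K\varepsilon^2 .$$
Sum over $i$, take expectations and divide by $n$. By Lemma 3.1 at $p+\varepsilon$, the left side has limit superior at most $0$. Since $\mathbb EH(\pi)=o(n)$, it follows that
$$\bigl(v(p+\varepsilon)-r\bigr)L^-\ge\varepsilon\alpha^+-C_K\varepsilon^2 .$$

Closing each open edge with probability $\varepsilon/p$, and using the longest maximizers instead, gives in the same way
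$$\bigl(r-v(p-\varepsilon)\bigr)L^+\le\varepsilon\alpha^-+C_K\varepsilon^2 .$$

Let $\varepsilon\downarrow0$ with $K$ fixed. By (5.3) and (5.4), the lower right derivative of $v$ at $p$ exceeds its upper left derivative by at least
$$\frac{\alpha^+}{L^-}-\frac{\alpha^-}{L^+}\ge\alpha^+(L^+-L^-)-2b\delta\ge\frac{(1-r)c_0}b-2b\delta .$$
The constant $c_0$ depends on neither $\delta$ nor $K$, so this is positive for small $\delta$. Density of the corners follows from Section 2.1. ∎

## 6 Perspectives

The following questions are not settled here.

1. **Higher dimensions.** We expect Theorem 2.6 to hold for $d\ge3$ when $I$ is not contained in an affine hyperplane. The obstacle is (5.2): a tube has cross-section $W^{d-1}$, and the argument would need $W^{d-1}\ll h$.
2. **Irrational values in the plane.** Is $v$ differentiable at every $p$ with $v(p)$ irrational, as it is in dimension one?
3. **Constant path length.** By Theorem 2.2, the value for $I=\{1,m\}$ has exactly $m-2$ corners. By [9, Theorem 4.1], it converges as $m\to\infty$ to the value for $\{e_1,e_2\}$, where paths of different lengths cannot tie. Is that limit analytic on $(0,p^*)$?
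4. **Payoffs on the vertices.** Lemma 3.2 uses the fact that an excursion collects no payoff, which fails in the vertex model. Which action sets have a piecewise rational value there?
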